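# The price of self-tuning in preference-based contextual bandits under distributional shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose vector rewards are ordered by a preference cone and whose context distribution shifts at an unknown time. We ask how closely one policy can match, on every shift, an oracle that knows the change point and all context distributions. Let the mean rewards be $\beta$-Hölder on $[0,1]^d$ with $d\ge2$, and let $n$ be the horizon divided by the number of arms. For $\beta\le1$ the oracle can be matched up to logarithms. For every $\beta>1$ it cannot. Among policies that are optimal when no shift occurs, the best ratio to the oracle's regret is $\tilde\Theta(n^{(\beta-1)/(4\beta-2)})$. Among all policies it is $\tilde\Theta(n^{(\beta-1)/(6\beta-4)})$ whenever $d\le\beta(6\beta-4)/(\beta-1)$, which covers every $\beta>1$ if $d\le14$. In that range we also determine the whole trade-off curve between these two points. Nothing is assumed about the context distributions.

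## 1 Introduction

### 1.1 Background and Motivation

Shukla and Kumar (2025) model a clinical trial as a contextual bandit with vector rewards and a changing patient population. They measure regret after the change by a distance between Pareto sets. Their stated benchmark is an oracle that knows the source distribution, the target distribution and the change point. Their aim, like that of Suk and Kpotufe (2021) for scalar rewards, is a policy that *self-tunes*, doing as well without this knowledge.

Both papers treat Hölder exponents $\beta\le1$. In that range only nearby contexts carry information about a target context. An arm that is competitive at the target is also competitive nearby, so a regret-minimizing policy has already collected the right data. Smoother rewards allow extrapolation, and the useful data may then lie where the arm is clearly inferior.

**Example 1.** A trial first enrolls young patients with and without a raised biomarker, and older patients without it. A low dose is clearly inferior for the young, so it is soon withheld from them. Later, older patients with the raised biomarker arrive. The effect of the biomarker under the low dose could have been extrapolated from the young patients, but those observations were never made. The oracle would have made them. A policy that does not know whether a shift is coming must pay for them in regret.

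We determine the exact cost of this conflict.

### 1.2 Contributions

1. **Distribution shift.** Suk and Kpotufe (2021) adapt to an unknown change point for Lipschitz rewards, at rates that are nearly minimax over families with a given transfer exponent. Cai, Cai and Li (2024) find sharp rates for $\beta\le1$ when the source data come from a fixed policy that explores every arm. Pathak, Ma and Wainwright (2022) and Zamolodtchikov (2026) study regression with $\beta\le1$. We compare with the oracle on each shift separately and for every $\beta$. We show that free self-tuning ends exactly at $\beta=1$, and we find its price beyond that point (Theorems 1 and 2).

2. **Exploration for later tasks.** Xu, Zhang and Murphy (2024) show that low cumulative regret can harm a later task when the reward map, outcome law or policy class changes. Related work studies adaptively collected source data without contexts (Prevost et al., 2026) and regret against the length of confidence intervals (arXiv:2612.06557). Here only the context distribution changes, and smoothness decides whether there is any conflict. For $\beta>2$ the conflict arises even with a uniform source (Theorem 3).

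3. **Non-parametric bandits with vectorial rewards.** The classical scalar rates (Perchet and Rigollet, 2013; Hu, Kallus and Mao, 2022) assume a regular context density. Türgay, Öner and Tekin (2018) treat Lipschitz vector rewards. Auer et al. (2016) and Ararat and Tekin (2023) identify Pareto sets without contexts. Our policy needs no density, allows any number of earlier shifts, and retains the whole Pareto set with high probability. Our lower bounds already hold for scalar rewards.

We use the model of Shukla and Kumar but none of their bounds. We take $\beta$ as known and impose no margin condition.

## 2 Formulation

**Notation.** There are $K\ge2$ arms, $M\ge1$ objectives and $T\ge K$ rounds. Put $n=T/K$ and $L=\log(eMT)$. Contexts lie in $[0,1]^d$. We write $|\cdot|$ for the sup norm and $\mathbb B(x,r)$ for its closed balls. Constants $c,C>0$ may change from line to line. They depend only on $\beta$, $d$ and the cone constant $\kappa$ below. The symbol $\tilde\Theta$ also hides powers of $L$.

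**Cone order.** Let $\mathcal C\subset\mathbb R^M$ be a pointed polyhedral cone with an interior point $\mathbf e$, where $|\mathbf e|=1$. Write $\mathcal C=\{y:\langle a_j,y\rangle\ge0\text{ for all }j\}$ with $\langle a_j,\mathbf e\rangle=1$. Put
$$g(y)=\min_j\langle a_j,y\rangle=\max\{s:y-s\mathbf e\in\mathcal C\},\qquad \kappa=\max_j\|a_j\|_1\ge1 .$$
Then $g$ is $\kappa$-Lipschitz. Arm $k$ has mean reward $\mu_k(x)\in\mathbb R^M$. Arm $j$ *dominates* arm $k$ at $x$ if $\mu_j(x)-\mu_k(x)\in\mathcal C\setminus\{0\}$. The Pareto set $\mathcal P(x)$ consists of the undominated arms.

**Covariate shift model.** A *scenario* $\mathsf s$ consists of a change point $0\le t_p<T$, arbitrary source laws $P_1,\dots,P_{t_p}$, and a target law $Q$. Set $P_t=Q$ for $t>t_p$, and $m=T-t_p$. The contexts $X_t\sim P_t$ are independent and are not affected by the learner. A scenario is *stationary* if $t_p=0$. It has a *single shift* if all source laws equal one law $P$.

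**Policies.** After seeing $X_t$, a policy announces a non-empty set $S_t\subset[K]$, plays an arm $k_t\in S_t$, and observes a reward $Y_t\in\mathbb R^M$. It may randomize.

### 2.1 Regularity assumptions and problem class

Let $\ell=\lceil\beta\rceil-1$ and $b=\min(\beta,1)$. For $f:\mathbb R^d\to\mathbb R$, let $\|f\|_\beta$ be the largest of the sup norms of its derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of its derivatives of order $\ell$. Put $\mathcal H=\{f:\|f\|_\beta\le1\}$. Every $f\in\mathcal H$ satisfies $|f(x)-f(x')|\le d|x-x'|^b$.

**Assumption 1.** The reward $Y_t$ is drawn afresh from a law depending only on $(X_t,k_t)$, with mean $\mu_{k_t}(X_t)$. Each coordinate of each $\mu_k$ lies in $\mathcal H$. Each coordinate of the noise is 1-sub-Gaussian. We call such a family of laws an *instance*.

### 2.2 Preference-based gaps, regret, and the oracle

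**Definition 1 (Gap and distance).** For an arm $k$ and a set $S$ of arms, let
$$\Delta_k(x)=\max_j g\big(\mu_j(x)-\mu_k(x)\big),$$
$$\mathsf d_x(S)=\max\Big\{\max_{k\in S}\Delta_k(x),\ \max_{j\in\mathcal P(x)}\min_{k\in S}\big[-g(\mu_k(x)-\mu_j(x))\big]_+\Big\}.$$

The first term charges dominated arms in $S$. The second charges parts of the Pareto front that $S$ fails to cover. This is an additive form of the distance of Shukla and Kumar. We charge all of $S$, because charging only its undominated members would give $S=[K]$ zero loss.

Pareto arms have gap zero, and the maximum defining $\Delta_k(x)$ is attained at a Pareto arm. Also $0\le\mathsf d_x\le2\kappa$ and $|\Delta_k(x)-\Delta_k(x')|\le C|x-x'|^b$.

**Definition 2 (Regret and competitive ratios).** Let
$$R(\pi,\mathsf s)=\sup_{\text{instances}}\mathbb E\sum_{t>t_p}\mathsf d_{X_t}(S_t),\qquad V(\mathsf s)=\inf_\pi R(\pi,\mathsf s).$$
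Thus $V(\mathsf s)$ is the minimax regret of an oracle that knows the scenario but not the rewards. Define
$$\mathrm{CR}(\pi)=\sup_{\mathsf s}\frac{R(\pi,\mathsf s)}{V(\mathsf s)},\qquad \mathrm{CR}_0(\pi)=\sup_{\mathsf s\text{ stationary}}\frac{R(\pi,\mathsf s)}{V(\mathsf s)}.$$

Our lower bounds on regret use only $\mathsf d_{X_t}(S_t)\ge\Delta_{k_t}(X_t)$. Hence all results also hold for the usual Pareto regret $\sum_{t>t_p}\Delta_{k_t}(X_t)$, which is ordinary regret when $M=1$.

**Definition 3 (Modulus).** Following Donoho (1994), for a finite measure $\nu$ let
$$\omega(x;\nu)=\sup\Big\{f(x):f\in\mathcal H,\ \int f^2\,d\nu\le K\Big\}.$$
We call the functions in this supremum *admissible*. Put
$$N_t=\sum_{s<t}P_s,\qquad \omega_t(x)=\omega(x;N_t),\qquad \Omega(\mathsf s)=m\int\omega_{T+1}\,dQ .$$

## 3 Proposed Policy

The policy $\pi_A$ has one parameter, an exploration factor $A$. For $\beta>1$ and $1\le A\le\sqrt n$, define
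$$\theta=\frac{\beta-1}{6\beta-4},\qquad h=\Big(\frac A{\sqrt n}\Big)^{\frac1{2\beta-1}},\qquad B=B(A)=h^{1-\beta}=\Big(\frac{\sqrt n}A\Big)^{\frac{\beta-1}{2\beta-1}} .$$
Then
$$h\sqrt n=AB^2,\qquad h^\beta\sqrt n=AB,\qquad A\le B\iff A\le n^\theta. \tag{1}$$
For $\beta\le1$, set $\theta=0$ and $A=B=1$.

> **Algorithm 1 (the policy $\pi_A$).** In round $t$:
>
> 1. Observe $X_t$. Let $r_t$ be the least $r\in(0,1]$ such that $\mathbb B(X_t,r)$ contains at least $Kr^{-2\beta}$ earlier contexts, or $r_t=1$ if there is none. Put $\lambda_t=r_t^\beta$.
> 2. For each arm $k$, take the estimate of Section 3.1 with the smallest radius. Call it $\hat\mu_{k,t}$ and call its radius $u_{k,t}$.
> 3. Put $\underline\Delta_{k,t}=\max_j\big[g(\hat\mu_{j,t}-\hat\mu_{k,t})-\kappa(u_{j,t}+u_{k,t})\big]_+$.
> 4. Draw $U_t$ uniformly from $(0,1]$ and put $\tau_t=A\lambda_t/U_t$. Announce $S_t=\{k:\underline\Delta_{k,t}\le\tau_t\}$.
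> 5. With probability $1/2$, play a uniformly random arm of $S_t$. Otherwise play the arm of $S_t$ with the largest bin radius $v_{k,t}$, defined below.

The set $S_t$ is non-empty because it contains the Pareto set of the estimates. Also $n^{-1/2}\le\lambda_t\le r_t^b$. Let $p_t(k)$ be the probability of playing $k$, given the past and $X_t$ but not $U_t$. It is known to the policy, and
$$p_t(k)\ge\frac1{2K}\min\Big\{1,\frac{A\lambda_t}{\underline\Delta_{k,t}}\Big\}. \tag{2}$$
Thus step 4 is a set-valued form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

### 3.1 Estimates

The estimate $0$ with radius $1$ is always available. There are two further kinds.

**Bin estimates.** For each arm $k$ and each dyadic cube $I$ of side $r$, keep a *store* of capacity $\lceil r^{-2\beta}\rceil$. In round $t$, arm $k$ uses the largest cube $I\ni X_t$ whose store for $k$ is not full. If $k$ is played, the new sample goes into that store.

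Let $z_I$ be the center of $I$, and let $\Phi_I(x)\in\mathbb R^D$ list the monomials of degree at most $\ell$ in $(x-z_I)/r$. With sums over the store, put $G=D\cdot\mathrm{Id}+\sum_s\Phi_I(X_s)\Phi_I(X_s)^\top$. The estimate and its radius are
$$\sum_s\big(\Phi_I(X_t)^\top G^{-1}\Phi_I(X_s)\big)Y_s,\qquad v_{k,t}=C_0\big(\sqrt L\,\|\Phi_I(X_t)\|_{G^{-1}}+r^\beta\big),$$
where $C_0$ is a large constant. Liu, Wang and Singh (2021) also use linear bandit estimates within bins.

**Weighted estimates.** For weights $w=(w_s)_{s<t}$, let
$$\mathrm{bias}(w)=\sup_{f\in\mathcal H}\Big|f(X_t)-\sum_sw_sf(X_s)\Big|,\qquad W_k(w)=\sum_s\frac{w_s^2}{p_s(k)} .$$
Let $\psi(y)=\mathrm{sign}(y)\log(1+|y|+y^2/2)$, applied coordinatewise. Each $\gamma\in[T]$ gives the estimate and radius
$$\frac1\gamma\sum_s\psi\Big(\frac{\gamma w_s\mathbb 1\{k_s=k\}Y_s}{p_s(k)}\Big),\qquad \mathrm{bias}(w)+\gamma W_k(w)+\frac{6L}\gamma .$$
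This combines inverse propensity weights with the estimator of Catoni (2012), as in Camilleri, Katz-Samuels and Jamieson (2021). We use two weight vectors, both determined by the contexts alone.

- *Screening weights*, used if $r_t<1$. Take $w_s=(\lambda_s\wedge\lambda_t)\mathbb 1\{X_s\in\mathbb B(X_t,2r_t)\}/Z_t$, where $Z_t$ makes the weights sum to one.
- *Extrapolation weights*, used if $\beta>1$. Take the least-norm minimizer of $\mathrm{bias}(w)+B\sqrt K\|w\|_2$ among vectors supported on $\{s:X_s\in\mathbb B(X_t,h)\}$. Call the minimum value $\hat\omega_t$.

**Other insights.** Ignoring data farther than $h$ from the target costs at most a factor $h^{1-\beta}$ in accuracy. Within distance $h$, an arm that is competitive at the target has gap about $h$ or less. By (2), its sampling rate there is at least about $A/(h\sqrt n)$ times the uniform rate, which costs a factor $(h\sqrt n/A)^{1/2}$. Our choice of $h$ makes both factors equal to $B$. The proof shows that the policy pays their maximum rather than their product.

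## 4 Regret Analysis

**Theorem 1 (Arbitrary shifts).** Let $\beta>0$, $d\ge1$ and $1\le A\le n^\theta$. In every scenario,
$$V(\mathsf s)\ge\frac{c\,\Omega(\mathsf s)}L,\qquad R(\pi_A,\mathsf s)\le CL^2\big(1+AT^{-\beta/d}\big)B(A)\,\Omega(\mathsf s).$$
In stationary scenarios, $R(\pi_A,\mathsf s)\le CL^2A\,\Omega(\mathsf s)$. Consequently
$$\mathrm{CR}_0(\pi_A)\le CL^3A,\qquad \mathrm{CR}(\pi_A)\le CL^3\big(1+AT^{-\beta/d}\big)B(A).$$

**Theorem 2 (A single shift forces the trade-off).** Let $\beta>1$, $d\ge2$ and $1\le A\le\sqrt n$. Every policy with $\mathrm{CR}_0(\pi)\le A$ satisfies
$$\mathrm{CR}(\pi)\ge cL^{-3/2}B(A).$$
This is witnessed by a single shift with $m=\lfloor T/(2B^2)\rfloor$ target rounds.

**Corollary 1 (The price of self-tuning).**

1. If $\beta\le1$, then $\mathrm{CR}(\pi_1)\le CL^3$.
2. If $\beta>1$ and $d\ge2$, then, with $C$ as in Theorem 1,
$$\inf\{\mathrm{CR}(\pi):\mathrm{CR}_0(\pi)\le CL^3\}=\tilde\Theta\big(n^{\frac{\beta-1}{4\beta-2}}\big).$$
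3. If $\beta>1$ and $2\le d\le\beta/\theta$, then
$$\inf_\pi\mathrm{CR}(\pi)=\tilde\Theta\big(n^{\frac{\beta-1}{6\beta-4}}\big).$$
Up to powers of $L$, the optimal pairs $(\mathrm{CR}_0,\mathrm{CR})=(A,B)$ then form the curve
$$A^{\beta-1}B^{2\beta-1}=n^{(\beta-1)/2},\qquad 1\le A\le B .$$

*Proof.* For parts 1 and 2, apply Theorem 1 with $A=1$. For the lower bound in part 2, apply Theorem 2 with $A=CL^3$. If this value exceeds $\sqrt n$, the bound $\mathrm{CR}\ge1$ suffices.

In part 3 we have $AT^{-\beta/d}\le1$ for all $A\le n^\theta$, so the two theorems match. Finally, every policy either has $\mathrm{CR}\ge\mathrm{CR}_0>n^\theta$ or falls under Theorem 2 with $A=B=n^\theta$. ∎

**Discussion.** We have $\beta/\theta=6(\beta-1)+8+2/(\beta-1)>14$, so part 3 covers every $\beta>1$ when $2\le d\le14$. For $\beta=2$ the two prices are $n^{1/6}$ and $n^{1/8}$. As $\beta\to\infty$ their exponents increase to $1/4$ and $1/6$. Smoothness therefore widens the gap between the oracle and every self-tuning policy.

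**Remark (Dependence on the dissimilarity).** Let $\rho_r(P,Q)=\int P(\mathbb B(x,r))^{-1}dQ(x)$ be the dissimilarity of Pathak, Ma and Wainwright. Averaging an admissible function over a ball gives $\omega(x;\nu)\le dr^b+\sqrt{K/\nu(\mathbb B(x,r))}$. For a single shift, Theorem 1 can therefore be read with
$$\Omega(\mathsf s)\le m\inf_{r>0}\Big(dr^b+\sqrt{K\min\{\rho_r(P,Q)/t_p,\ \rho_r(Q,Q)/m\}}\Big).$$

### 4.1 Specialized source–target families

The source in Theorem 2 has finite support. For $\beta>2$, a polynomial price remains even when the source is uniform.

**Theorem 3 (Uniform source).** Let $\beta>2$, $d\ge1$, $K=3$ and $A\ge1$. Suppose $\pi$ has regret at most $AT^{1-\beta/(2\beta+d)}$ in the stationary scenario with uniform contexts. Then some single shift $\mathsf s$ from the uniform source satisfies
$$\frac{R(\pi,\mathsf s)}{V(\mathsf s)}\ge cL^{-1/2}A^{-1/4}\,T^{\frac{\beta(\beta-2)}{2(2\beta+d)(2\beta+d-1)}} .$$

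**Discussion.** The hypothesis asks only for the classical minimax rate under uniform contexts. Every policy that attains this rate fails to self-tune.

### 4.2 High dimensions

Part 3 of Corollary 1 does need a restriction on $d$. In high dimension, ignorance of the source law has a cost of its own, by the mechanism of Robins and Ritov (1997).

**Proposition 1.** Let $\beta>1$, $d\ge2$ and $K=2$, and suppose $A_*=T^{2\beta/(d-1)}\le\sqrt n$. Then every policy satisfies $\mathrm{CR}(\pi)\ge cL^{-1/2}B(A_*)$.

**Discussion.** This exceeds $n^\theta$ by a power of $T$ once $d>1+2\beta/\theta$. So the dimension condition in Corollary 1 is necessary up to a factor of about two.

## 5 Conclusion

In dimension at least two, a policy can match the oracle on every covariate shift, up to logarithms, if and only if $\beta\le1$. Beyond that point we identified the price and a policy that attains it.

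Three questions remain open. We have not found the exact unconstrained exponent when $d=1$ or $d>\beta/\theta$. We have not studied how a margin condition changes the trade-off. We also make no claim about computational efficiency, since the weighted estimates involve optimization over a Hölder ball.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Ararat, Ç. and Tekin, C. (2023). Vector optimization with stochastic bandit feedback. *AISTATS*.
- Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Cai, C., Cai, T. T., and Li, H. (2024). Transfer learning for contextual multi-armed bandits. *Annals of Statistics*.
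- Camilleri, R., Katz-Samuels, J., and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- Fefferman, C. (2005). A generalized sharp Whitney theorem for jets. *Revista Matemática Iberoamericana*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hu, Y., Kallus, N., and Mao, X. (2022). Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Operations Research*.
- Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
- *Optimal regret-inference tradeoffs in bandits: a geometric characterization* (2026). arXiv:2612.06557.
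- Pathak, R., Ma, C., and Wainwright, M. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*.
- Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Annals of Statistics*.
- Prevost, A., Mathieu, T., Radji, W., and Maillard, O.-A. (2026). Transfer learning in bandits from unknown adaptive policies. arXiv:2610.21582.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Shukla, A. and Kumar, P. R. (2025). Vector preference-based contextual bandits under distributional shifts. arXiv:2508.15966.
- Suk, J. and Kpotufe, S. (2021). Self-tuning bandits over unknown covariate-shifts. *ALT*.
- Türgay, E., Öner, D., and Tekin, C. (2018). Multi-objective contextual bandit problem with similarity information. *AISTATS*.
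- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Xu, Z., Zhang, K., and Murphy, S. (2024). The fallacy of minimizing cumulative regret in the sequential task setting. arXiv:2403.10946.
- Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

# Appendix

## A Preliminaries and definitions

**Cut-offs.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Put $\chi_{z,r}(x)=\chi((x-z)/r)$. The *jet* of $f$ at a point is the list of its $D$ derivatives of order at most $\ell$ there. We use two standard facts. The first underlies the notion of Whitney convexity in Fefferman (2005).

**(F1)** Let $f\in\mathcal H$ and $r\le1\le H$. Suppose that at some point of $\mathbb B(z,r)$, every derivative of $f$ of order $j\le\ell$ is at most $Hr^{\beta-j}$ in absolute value. Then $\|\chi_{z,r}f\|_\beta\le CH$. In particular, $\|r^\beta\chi_{z,r}\|_\beta\le C$.

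Indeed, Taylor's theorem extends the derivative bounds to the whole ball, up to a constant, and Leibniz's rule gives the claim.

**(F2)** A sum of members of $\mathcal H$ with disjoint supports has norm at most 2. Indeed, any pair of points meets at most two supports.

**Scalar instances.** Given $f_1,\dots,f_K\in\mathcal H$, let arm $k$ return $(f_k(x)+\eta)\mathbf e$ with $\eta$ standard normal. This satisfies Assumption 1, and $\Delta_k=\max_jf_j-f_k$. If $\mathbb P'$ is obtained from $\mathbb P$ by adding $\phi$ to $f_k$, the chain rule gives
$$\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\,\mathbb E\sum_{t\le T}\phi(X_t)^2\,\mathbb 1\{k_t=k\}. \tag{3}$$

**Lemma 1 (Properties of the modulus).**

1. $n^{-1/2}\le\omega_t\le1$ for all $t\le T+1$.
2. $\sum_{t>t_p}\int\omega_t\,dQ\le4\Omega(\mathsf s)$.
3. For every $x$ and $\nu$ there is $q\in L^2(\nu)$ such that
$$\sup_{f\in\mathcal H}\Big|f(x)-\int qf\,d\nu\Big|+\sqrt K\,\|q\|_{L^2(\nu)}\le\omega(x;\nu).$$

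*Proof.* Part 1 holds because the constant $n^{-1/2}$ is admissible.

For part 2, let $t=t_p+i$ and let $f$ be admissible for $\omega_t$. Then $(i-1)\int f^2dQ\le K$ and $\int f^2dQ\le1$, so $\int f^2dQ\le2K/i$. Hence $\int f^2dN_{T+1}\le3Km/i$, which gives $\omega_t\le\sqrt{3m/i}\,\omega_{T+1}$. Sum over $i\le m$.

For part 3, map $f$ to $(f,f/\sqrt K)$ in the product of the Hölder space and $L^2(\nu)$, equipped with the maximum norm. On the image, $f\mapsto f(x)$ has norm $\omega(x;\nu)$. Extend this functional by the Hahn–Banach theorem. The extension is the sum of a functional on each factor, and their norms add up to $\omega(x;\nu)$. Represent the second by $\sqrt K q$. ∎

**Lemma 2 (Catoni's bound).** Let $\zeta_s$ be a finite adapted sequence with conditional means $\bar\zeta_s$ and conditional second moments at most $2\sigma_s^2$, where $\sigma_s$ is predictable. For fixed $\gamma>0$, with probability at least $1-2e^{-6L}$,
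$$\Big|\frac1\gamma\sum_s\psi(\gamma\zeta_s)-\sum_s\bar\zeta_s\Big|\le\gamma\sum_s\sigma_s^2+\frac{6L}\gamma .$$

*Proof.* We have $e^{\pm\psi(y)}\le1\pm y+y^2/2$. Hence the partial products of $\exp\{\pm(\psi(\gamma\zeta_s)-\gamma\bar\zeta_s)-\gamma^2\sigma_s^2\}$ form supermartingales. Apply Markov's inequality. ∎

## B Proof of Theorem 1

### B.1 The good event

Let $\mathcal G$ be the event that, for all $k$ and $t$, every estimate of Section 3.1 lies within its radius of $\mu_k(X_t)$ in sup norm.

**Lemma 3 (Concentration).** Given all contexts, $\mathcal G$ has probability at least $1-T^{-2}$.

*Proof.* Given the contexts, the weights are deterministic. Each coordinate of $w_s\mathbb 1\{k_s=k\}Y_s/p_s(k)$ has conditional second moment at most $2w_s^2/p_s(k)$. Its conditional mean is the corresponding coordinate of $w_s\mu_k(X_s)$. By Lemma 2, the weighted estimates fail with total probability at most $4MT^3e^{-6L}\le T^{-2}/2$.

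Now fix a store and a coordinate, and abbreviate $\Phi_s=\Phi_I(X_s)$. On $I$ the mean equals $\langle\vartheta,\Phi_I\rangle+\epsilon$, where $\|\vartheta\|_2\le C$ and $|\epsilon|\le Cr^\beta$. With noise terms $\eta_s$, the error of the bin estimate is at most
$$Cr^\beta+\|\Phi_t\|_{G^{-1}}\Big(\Big\|\sum_s\Phi_s\eta_s\Big\|_{G^{-1}}+\Big\|\sum_s\Phi_s\epsilon(X_s)\Big\|_{G^{-1}}+C\Big).$$
The middle norm in the parentheses is at most $(\sum_s\epsilon(X_s)^2)^{1/2}$, which is at most $C$ by the capacity of the store.

Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable features and conditionally 1-sub-Gaussian noise. It states that with probability at least $1-\delta$, at all times,
$$\Big\|\sum_s\Phi_s\eta_s\Big\|_{G^{-1}}^2\le\log\det(G/D)+2\log(1/\delta).$$
Here $\log\det(G/D)\le CL$. A non-root cube is used only if its parent has capacity at most $T$. Thus only $CL$ levels, and $e^{CL}$ cubes, can be used. A union bound finishes the proof when $C_0$ is large. ∎

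Write $\Delta_k=\Delta_k(X_t)$ and $\mathsf d_t=\mathsf d_{X_t}(S_t)$. On $\mathcal G$ we have $\underline\Delta_{k,t}\le\Delta_k$. Therefore $S_t\supset\mathcal P(X_t)$ and $\mathsf d_t=\max_{k\in S_t}\Delta_k$. For $k\in S_t$, choose a Pareto arm $j$ attaining $\Delta_k$. Then
$$\Delta_k\le\tau_t+2\kappa(u_{k,t}+u_{j,t}),\qquad j\in S_t,\qquad \Delta_j=0. \tag{4}$$
On $\mathcal G$, inequality (2) also gives, for all $k$ and $s$,
$$\frac1{p_s(k)}\le2K\Big(1+\frac{\Delta_k(X_s)}{A\lambda_s}\Big). \tag{5}$$
For either weight vector,
$$u_{k,t}\le\mathrm{bias}(w)+8\sqrt{LW_k(w)}+6L\lambda_t. \tag{6}$$
If $W_k\le L$, this follows by taking $\gamma=\min\{T,\lceil\sqrt{L/W_k}\rceil\}$ and using $1/T\le\lambda_t$. Otherwise it follows from $u_{k,t}\le1$.

Integrating over $U_t$ gives
$$\mathbb E[\tau_t\wedge1]\le CLA\,\mathbb E\lambda_t. \tag{7}$$
The complement of $\mathcal G$ contributes at most $2\kappa T^{-2}\le C\,\mathbb E\lambda_t$ to $\mathbb E\mathsf d_t$. We absorb this term below.

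### B.2 The bandwidth

A context may have many neighbors that were explored very little, because their own bandwidths were small. The first part of the next lemma shows that the total exploration nearby is still sufficient.

**Lemma 4 (Bandwidth).**

1. If $r_t<1$, then $Z_t\ge2^{-\beta}K/\lambda_t$.
2. $\mathbb E[\lambda_t\mid X_t=x]\le C\omega_t(x)$.

*Proof.* For part 1, use induction on $t$. At least $K\lambda_t^{-2}$ earlier rounds $s$ have $X_s\in\mathbb B(X_t,r_t)$. If they all have $r_s\ge r_t/2$, each adds at least $2^{-\beta}\lambda_t$ to $Z_t$, which proves the claim. Otherwise choose one with $r_s<r_t/2$. Then $\mathbb B(X_s,2r_s)\subset\mathbb B(X_t,2r_t)$, so
$$Z_t\ge Z_s\ge2^{-\beta}K/\lambda_s\ge2^{-\beta}K/\lambda_t .$$

For part 2, put $\omega=\omega_t(x)$ and $r^\beta=C_1\omega$ with $C_1$ large. We may assume $r\le1$. By (F1), $2\omega\chi_{x,r}\in\mathcal H$. Its value at $x$ exceeds $\omega$, so it is not admissible. Hence
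$$N_t(\mathbb B(x,r))>K/(4\omega^2)\ge2Kr^{-2\beta}.$$
The number of earlier contexts in this ball has mean $N_t(\mathbb B(x,r))$, and its variance is at most its mean. Chebyshev's inequality gives $\mathbb P(r_t>r\mid X_t=x)\le16\omega^2$. The conditional mean of $\lambda_t$ is thus at most $C_1\omega+16\omega^2\le C\omega$. ∎

### B.3 The extrapolation weights

**Lemma 5 (Localization).** If $\beta>1$, then
$$\mathbb E[\hat\omega_t\wedge h\mid X_t=x]\le CL\big(1+AT^{-\beta/d}\big)B\,\omega_t(x).$$

*Proof.* Let $\nu$ be the restriction of $N_t$ to $\mathbb B(x,h)$, and let $\bar\omega=\omega(x;\nu/B^2)$. We first show that
$$\bar\omega\wedge h\le CB\,\omega_t(x). \tag{8}$$
Take $f$ admissible for $\bar\omega$, scaled down if necessary so that $0\le f(x)\le h$. Its derivatives of order $j$ at $x$ are at most $h^{1-j}=Bh^{\beta-j}$ in absolute value. By (F1), $\|\chi_{x,h}f\|_\beta\le CB$. Also $\int(\chi_{x,h}f)^2dN_t\le B^2K$. So $\chi_{x,h}f/(CB)$ is admissible for $\omega_t$, which proves (8).

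If $\bar\omega>h$, the lemma follows from (8). Otherwise it suffices to show
$$\mathbb E[\hat\omega_t\mid X_t=x]\le CL(1+AT^{-\beta/d})\,\bar\omega .$$
Apply Lemma 1(3) to $\nu/B^2$ and rescale. This gives a function $q$, vanishing outside $\mathbb B(x,h)$, such that
$$\sup_{f\in\mathcal H}\Big|f(x)-\int qf\,dN_t\Big|+B\sqrt K\,\|q\|_{L^2(N_t)}\le\bar\omega .$$
The weights $w_s=q(X_s)$ are feasible for $\hat\omega_t$, and $\mathbb E\|w\|_2\le\|q\|_{L^2(N_t)}\le\bar\omega/(B\sqrt K)$. Symmetrization with independent signs $\varepsilon_s$ gives
$$\mathbb E[\hat\omega_t\mid X_t=x]\le\bar\omega+2\,\mathbb E\sup_{f\in\mathcal H}\Big|\sum_s\varepsilon_sw_sf(X_s)\Big| .$$

Condition on the contexts. On $\mathbb B(x,h)$, write $f$ as its Taylor polynomial at $x$ plus $h^\beta\tilde f((\cdot-x)/h)$. The polynomial has $D$ bounded coefficients, so it contributes at most $C\|w\|_2$.

The function $\tilde f$ lies in a $\beta$-Hölder ball of radius $C$ on $[-1,1]^d$. That ball has sup-norm entropy at most $C\epsilon^{-d/\beta}$ at scale $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The corresponding process has increments that are sub-Gaussian for the metric $\|w\|_2\|\cdot\|_\infty$ and bounded by $\sqrt T\|w\|_2\|\cdot\|_\infty$. Dudley's chaining bound, stopped at $\epsilon_0=T^{-\beta/d}$, shows that this part contributes at most
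$$Ch^\beta\|w\|_2\Big(\epsilon_0\sqrt T+\int_{\epsilon_0}^C\epsilon^{-d/(2\beta)}d\epsilon\Big)\le CL\,h^\beta\|w\|_2\big(1+T^{1/2-\beta/d}\big).$$
Take expectations and use $h^\beta\sqrt T/(B\sqrt K)=A$, which follows from (1). ∎

### B.4 Regret after an arbitrary shift

Work on $\mathcal G$. Suppose first that $r_t<1$. The screening weights have bias at most $Cr_t^b$. On their support, $\Delta_k(X_s)\le\Delta_k+Cr_t^b$. By (5) and Lemma 4(1),
$$W_k(w)\le\frac{2K}{Z_t}\big(\lambda_t+\Delta_k+Cr_t^b\big)\le C\lambda_t(\Delta_k+r_t^b).$$
By (6) and the AM–GM inequality, every arm satisfies
$$u_{k,t}\le\frac{\Delta_k}{4\kappa}+CLr_t^b .$$
This also holds when $r_t=1$, since $u_{k,t}\le1$. Substituting into (4) gives
$$\mathsf d_t\le2\tau_t+CLr_t^b. \tag{9}$$

If $\beta\le1$, then $r_t^b=\lambda_t$ and (9) is all we need. If $\beta>1$, there are three cases.

- If $r_t\le\tau_t$, then $\mathsf d_t\le CL\tau_t$.
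- If $r_t>\max(\tau_t,h)$, then $\mathsf d_t\le CLr_t\le CLB\lambda_t$.
- If $\tau_t<r_t\le h$, then $\mathsf d_t\le CLh$. Hence $\Delta_k(X_s)\le CLh$ for all $k\in S_t$ and $X_s\in\mathbb B(X_t,h)$. For these pairs, (5) and (1) give
$$1/p_s(k)\le2K(1+CLh\sqrt n/A)\le CLKB^2 .$$
Inequality (6) for the extrapolation weights then gives $u_{k,t}\le CL(\hat\omega_t+\lambda_t)$ for all $k\in S_t$. By (4), $\mathsf d_t\le\tau_t+CL(\hat\omega_t+\lambda_t)$.

Since also $\mathsf d_t\le2\kappa$, in every case
$$\mathsf d_t\le CL\big((\tau_t\wedge1)+B\lambda_t+(\hat\omega_t\wedge h)\big),$$
with the last term omitted if $\beta\le1$. Now apply (7), Lemma 4(2), Lemma 5 and $A\le B$. For $t>t_p$ this yields
$$\mathbb E\mathsf d_t\le CL^2\big(1+AT^{-\beta/d}\big)B\int\omega_t\,dQ .$$
Summing with Lemma 1(2) proves the general regret bound.

### B.5 Regret without a shift

By (4), on $\mathcal G$ we have $\mathsf d_t\le2\kappa(\tau_t\wedge1)+4\kappa\max_{k\in S_t}v_{k,t}$. By step 5 of the algorithm, $\mathbb E\max_{k\in S_t}v_{k,t}\le2\,\mathbb Ev_{k_t,t}$. We claim that on every run
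$$\sum_{t\le T}v_{k_t,t}\le CL^2\sum_{t\le T}\lambda_t. \tag{10}$$
Together with (7), Lemma 4(2) and Lemma 1(2), this gives $R(\pi_A,\mathsf s)\le CL^2A\,\Omega(\mathsf s)$ when $t_p=0$.

To prove (10), consider a store that ends with $J$ samples. Each sample multiplies $\det G$ by $1+\|\Phi_t\|_{G^{-1}}^2$, and $\|\Phi_t\|_{G^{-1}}\le1$. So these squared norms sum to at most $2\log\det(G/D)\le CL$. By the Cauchy–Schwarz inequality and $J\le2r^{-2\beta}$, the store contributes at most $CL\sqrt J$ to the left side of (10).

The root stores have capacity one. They contribute at most $CLK\le CL\sum_t\lambda_t$.

Any other store is used only after its parent store is full, and we charge it to that parent. A full store at a cube of side $r$ is charged at most $CLr^{-\beta}$. If the cube $I$ receives $T_I$ contexts, at most $\min(K,T_Ir^{2\beta})$ of its stores are full. So $I$ is charged at most $CL\min(Kr^{-\beta},T_Ir^\beta)$.

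Let $5I$ be the closed cube with the same center as $I$ and side $5r$. Then
$$\min(Kr^{-\beta},T_Ir^\beta)\le2^\beta\sum_{s:X_s\in5I}\lambda_s .$$
This is clear if every round with $X_t\in I$ has $r_t\ge r$. Otherwise some such round has $r_t<r$, and the sum is at least $Z_t\ge2^{-\beta}Kr^{-\beta}$ by Lemma 4(1).

The cubes $5I$ of one level have bounded overlap, and at most $CL$ levels are used. This proves (10).

### B.6 The oracle's regret

The function attaining $\omega_{T+1}(x)$ depends on $x$. To bound $V$ from below, we need perturbations that are hard at many target contexts at once.

**Lemma 6 (Simultaneous perturbations).** There are finitely many functions $\phi_I\in\mathcal H$ with disjoint supports such that
$$\int\phi_I^2\,dN_{T+1}\le K,\qquad \sum_I\int(\phi_I)_+\,dQ\ge\frac cL\int\omega_{T+1}\,dQ .$$

*Proof.* Give the Hölder space the norm $\|f\|_*=\max\{\|f\|_\beta,\|f\|_{L^2(N_{T+1})}/\sqrt K\}$. We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

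Let $I$ be a dyadic cube with parent $I'$, where the root is its own parent. Take the quotient by the functions whose jets vanish at both $z_I$ and $z_{I'}$. It has dimension at most $2D$. Lift an Auerbach basis of this quotient to functions of norm at most 2. This gives a linear map $\Pi_I$, of rank at most $2D$ and norm at most $4D$, that preserves the jets at $z_I$ and $z_{I'}$.

Let $E_I$ be the range of $\Pi_I-\Pi_{I'}$, or the range of $\Pi_I$ if $I$ is the root. Then $\dim E_I\le4D$. For non-root $I$, all members of $E_I$ have zero jet at $z_{I'}$. Let $(\xi_{I,i})_{i\le4D}$ be an Auerbach basis of $E_I$, padded with zeros.

Fix $x$, and let $I_0\supset\dots\supset I_J$ be the dyadic cubes of levels $0,\dots,J$ that contain it. For $\|f\|_*\le1$, write
$$f=\Pi_{I_0}f+\sum_{j=1}^J(\Pi_{I_j}-\Pi_{I_{j-1}})f+(f-\Pi_{I_J}f).$$
The last term has bounded norm and zero jet at $z_{I_J}$. Its value at $x$ is therefore at most $C2^{-J\beta}$, which is at most $\frac12n^{-1/2}\le\frac12\omega_{T+1}(x)$ for a suitable $J\le CL$. Each other term lies in some $E_{I_j}$ and has norm at most $8D$. Taking the supremum over $f$ gives
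$$\omega_{T+1}(x)\le16D\sum_{j\le J}\sum_{i\le4D}|\xi_{I_j,i}(x)| .$$

Integrate against $Q$. By pigeonholing, there are a level, an index $i$, and one of the $2^d$ parity classes of cubes at that level, such that the sum over this class satisfies
$$\sum_I\int_I|\xi_{I,i}|\,dQ\ge\frac cL\int\omega_{T+1}\,dQ .$$
Let $r$ be the side of these cubes, and put $\phi_I=\pm c\,\chi_{z_I,r}\,\xi_{I,i}$. The supports are disjoint, and $\phi_I\in\mathcal H$ by (F1). The cut-off does not increase the $L^2(N_{T+1})$ norm, and it equals one on $I$. Choose each sign so that $\int(\phi_I)_+dQ\ge\frac12\int|\phi_I|\,dQ$. ∎

Assign to each $\phi_I$ an independent uniformly random arm $k(I)$. Consider the scalar instance $f_k=\frac12\sum_{I:k(I)=k}\phi_I$, which is valid by (F2).

Fix $I$ and all other assignments. Let $\mathbb P_k$ be the law of the run when $k(I)=k$, and let $\mathbb P_0$ be the law with $\phi_I$ deleted. By (3),
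$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0,\mathbb P_k)=\frac1{8K}\int\phi_I^2\,dN_{T+1}\le\frac18 .$$
By Pinsker's inequality, the average total variation distance is at most $1/4$. The context $X_t$ is independent of the past, so
$$\frac1K\sum_k\mathbb P_k(k_t=k\mid X_t=x)\le\frac1K+\frac14\le\frac34 .$$
Where $\phi_I(x)>0$, every arm other than $k(I)$ has gap $\phi_I(x)/2$. Therefore
$$V(\mathsf s)\ge\frac m8\sum_I\int(\phi_I)_+\,dQ\ge\frac{c\,\Omega(\mathsf s)}L .$$
This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

The remaining constructions use a target $Q$ concentrated at one point $x$. They share two lemmas.

**Lemma 7 (The oracle at a point).** If $Q$ is concentrated at $x$, then $V(\mathsf s)\le C\sqrt L\,m\,\omega_{t_p+1}(x)$.

*Proof.* Put $\omega=\omega_{t_p+1}(x)$ and take $q$ from Lemma 1(3). The oracle plays uniformly until $t_p$. For each arm $k$, consider the independent vectors $Kq(X_s)\mathbb 1\{k_s=k\}Y_s$ with $s\le t_p$. Their means sum to within $\omega$ of $\mu_k(x)$. In each coordinate their second moments sum to at most $2\omega^2$.

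Lemma 2 with $\gamma=\sqrt L/\omega$ estimates all the $\mu_k(x)$ within $8\sqrt L\,\omega$, with probability at least $1-1/T$. The oracle then always announces the Pareto set $S$ of these estimates. Since $g$ is $\kappa$-Lipschitz, both terms of $\mathsf d_x(S)$ are at most $16\kappa\sqrt L\,\omega$. The failure event costs at most $2\kappa/T\le C\omega$ per round. ∎

**Lemma 8 (Two alternatives).** Let $Q$ be concentrated at $x$. Consider a scalar instance with all $f_j\in\frac12\mathcal H$, in which arm $k$ and some other arm are both optimal at $x$. Suppose $\phi\in\frac12\mathcal H$ has $\phi(x)>0$ and that, under $\pi$ on this instance,
$$\mathbb E\sum_{t\le T}\phi(X_t)^2\,\mathbb 1\{k_t=k\}\le\frac14 .$$
Then $R(\pi,\mathsf s)\ge m\phi(x)/4$.

*Proof.* Replace $f_k$ by $f_k\pm\phi$. By (3) and Pinsker's inequality, the two resulting laws are within total variation $1/2$ of each other. In a target round, not playing $k$ costs at least $\phi(x)$ under the first. Playing $k$ costs $\phi(x)$ under the second. So the two regrets sum to at least $m\phi(x)/2$. ∎

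Write a context as $(y,z)\in[0,1]\times[0,1]^{d-1}$. Put $\delta=B/\sqrt n=h^\beta/A\le1$. For $f\in\mathcal H$ and $\ell|z|\le h$,
$$\Big|\sum_{j=0}^\ell(-1)^j\binom\ell j\big(f(\delta,jz)-f(0,jz)\big)\Big|\le C\delta h^{\beta-1}=Cn^{-1/2}. \tag{11}$$
Indeed, the sum is the integral over $y\in[0,\delta]$ of an $\ell$-th finite difference of $\partial_yf(y,\cdot)$ with step $z$. That function has $\ell-1$ derivatives, the last of which are $(\beta-\ell)$-Hölder. So the finite difference is at most $C|z|^{\beta-1}$.

**The scenario.** Let $z_0=(h/\ell,0,\dots,0)$ and $x=(\delta,0)$. Let $P$ be uniform on the $2\ell+1$ points
$$(0,jz_0)\quad(0\le j\le\ell),\qquad (\delta,jz_0)\quad(1\le j\le\ell).$$
Let $\mathsf s$ shift from $P$ to the point mass at $x$, with $m=\lfloor T/(2B^2)\rfloor$. Then $1\le m\le K/\delta^2$ and $t_p\ge T/2$.

**The oracle.** A function admissible for $\omega_{t_p+1}$ is at most $Cn^{-1/2}$ in absolute value at each atom of $P$. By (11), the same holds at $x$. Lemma 7 gives
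$$V(\mathsf s)\le Cm\sqrt{L/n}. \tag{12}$$

**The policy's budget.** Let $\mathsf s_0$ be the stationary scenario with law $P$. There $\omega_{T+1}\le Cn^{-1/2}$ at each atom. Theorem 1 with exploration factor 1 gives $V(\mathsf s_0)\le CL^2K\sqrt n$. By hypothesis,
$$R(\pi,\mathsf s_0)\le CL^2AK\sqrt n .$$

Take the scalar instance with $f_1=0$ and $f_k(y,z)=-cz^{(1)}$ for $k\ge2$. Here and below, linear functions are cut off smoothly outside the unit cube. All arms tie at $x$. At each point $(\delta,jz_0)$ with $j\ge1$, every arm $k\ge2$ has gap at least $ch/\ell$.

The first $t_p$ rounds have the same law under $\mathsf s$ and $\mathsf s_0$. So, under $\mathsf s$, the expected number of rounds in which $y=\delta$ and an arm $k\ge2$ is played is at most
$$\frac{C\,R(\pi,\mathsf s_0)}h+m\le\frac{CL^2AK\sqrt n}h+\frac K{\delta^2}\le\frac{CL^2K}{\delta^2}.$$
The last step uses $A\sqrt n/h=n/B^2=\delta^{-2}$, from (1). Hence some arm $k\ge2$ accounts for at most $CL^2/\delta^2$ of these rounds in expectation.

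**The perturbation.** Let $\phi(y,z)=c'y/L$ with $c'$ small. It vanishes at every observed context with $y\ne\delta$. Lemma 8 therefore applies and gives $R(\pi,\mathsf s)\ge cm\delta/L$. Dividing by (12) and using $\delta\sqrt n=B$ proves the theorem. ∎

## D Proof of Theorem 3

Put $\epsilon=T^{-\beta/(2\beta+d)}$, and let $y$ be the first coordinate of the context. Take the scalar instance
$$f_1=c(y-\tfrac12),\qquad f_2=-f_1,\qquad f_3=0 .$$
Arm 3 has gap $c|y-\frac12|$. In the stationary uniform scenario, split its plays according to whether $|y-\frac12|\le s$. Their expected number is at most $2sT+CAT\epsilon/s$. Taking $s=\sqrt{A\epsilon}$ bounds it by $CT\sqrt{A\epsilon}$.

Define $r\le1$ by $r^{-(2\beta+d-1)}=T\sqrt{A\epsilon}$. There are at least $(2r)^{1-d}$ disjoint open balls of radius $r$ centered on the slice $y=\frac12$ of the cube. In one of them, with center $x$, arm 3 is played at most $Cr^{-2\beta}$ times in expectation.

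Shift to the point mass at $x$, with $m=\lfloor\min(T/2,r^{-2\beta})\rfloor$. All arms tie at $x$. Lemma 8 with $k=3$ and $\phi=c'r^\beta\chi_{x,r}$ gives $R(\pi,\mathsf s)\ge cmr^\beta$.

For $f\in\mathcal H$ and $s\le1$, Taylor's theorem and the equivalence of norms on polynomials give
$$|f(x)|\le C\big(s^\beta+s^{-d/2}\|f\|_{L^2([0,1]^d)}\big).$$
With $s=T^{-1/(2\beta+d)}$, this shows $\omega_{t_p+1}(x)\le C\epsilon$. Lemma 7 gives $V(\mathsf s)\le C\sqrt L\,m\epsilon$. Finally,
$$\frac{r^\beta}\epsilon=A^{-\frac\beta{2(2\beta+d-1)}}\;T^{\frac{\beta(\beta-2)}{2(2\beta+d)(2\beta+d-1)}},$$
and the first factor is at least $A^{-1/4}$. ∎

## E Proof of Proposition 1

Define $h$, $B$ and $\delta$ as in Appendix C, with $A=A_*$. Put $r=hT^{-2/(d-1)}$, so that $\delta=r^\beta$.

Let $\mathcal Z_0$ be a grid of at least $T^2$ points in $\frac h{2\ell}[1,1+\frac1{2\ell}]^{d-1}$, with spacing at least $cr$. Put $\mathcal Z=\{jz:z\in\mathcal Z_0,\ 1\le j\le\ell\}$. The points of $\mathcal Z\cup\{0\}$ are $cr$-separated. Choose disjoint cut-offs $\chi_z$, for $z\in\mathcal Z$, of radius $cr$ in the last $d-1$ variables, with $\chi_z(z)=1$ and $\chi_z(0)=0$.

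For $\sigma\in\{\pm1\}^{\mathcal Z}$, define the source $P_\sigma$ as follows. With probability $1/2$ the context is the origin. Otherwise $z$ is uniform on $\mathcal Z$, and $y$ equals $\delta$ with probability $\frac12+\frac14\sigma_z$ and $0$ otherwise. Let the target be the point mass at $x=(\delta,0)$, with $t_p=T-1$.

Average (11) over $z\in\mathcal Z_0$. This gives $|f(x)|\le Cn^{-1/2}+C\int|f|\,dP_\sigma$ for all $f\in\mathcal H$. Hence $\omega_{t_p+1}(x)\le Cn^{-1/2}$, and Lemma 7 gives $V\le C\sqrt{L/n}$ for every $\sigma$.

Now draw $\sigma$ and a sign $\varepsilon$ uniformly at random. Put $f_1=0$ and
$$f_2(y,z')=c\,\varepsilon\Big(y-\delta\sum_{z\in\mathcal Z}(\tfrac12+\sigma_z)\chi_z(z')\Big).$$
By (F1) and (F2), $f_2\in\mathcal H$. Let rewards take the values $\pm\mathbf e$, with means $f_k\mathbf e$. This satisfies Assumption 1.

With probability at least $1/2$, no point of $\mathcal Z$ occurs twice among the source contexts. Condition on any sequence of $z$-components with this property. Such a sequence is independent of $(\sigma,\varepsilon)$.

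When $z\in\mathcal Z$ occurs, $\sigma_z$ is independent of the past. Given $y$, its mean is $\frac12$ if $y=\delta$ and $-\frac12$ if $y=0$. In both cases $f_2(y,z)$ has conditional mean zero, whatever $\varepsilon$ is. Also $f_2$ vanishes at the origin. So every source reward is a fair coin, and the history is independent of $\varepsilon$.

Since $f_2(x)=c\varepsilon\delta$, the policy then plays the wrong arm at $x$ with probability $1/2$. Its average regret is at least $c\delta/4$. For some $\sigma$, the ratio to the oracle's regret is therefore at least $c\delta\sqrt{n/L}=cL^{-1/2}B(A_*)$. ∎
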